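# The evaluation complexity of Nash-Cournot equilibrium models: two nonconvex cost functions are easy, three are hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Nash-Cournot models with an affine price and nonconvex costs, the splitting proximal point method of Quoc and Muu reaches an $\varepsilon$-stationary point after a number of marginal cost evaluations that is polynomial in $1/\varepsilon$. This paper asks how many cost functions must be nonconvex before a polynomial dependence becomes unavoidable. The answer is three. If at most two of the $n$ costs are nonconvex, a nested bisection needs $O(\log^2(n/\varepsilon))$ evaluations. With three, every deterministic method based on marginal costs, proximal points or best replies needs $\Omega(\varepsilon^{-1/6})$ evaluations. The lower bound holds even for increasing concave costs for which every stationary point is a global equilibrium.

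## 1 Introduction

In a Nash-Cournot market for a single commodity, each firm chooses one number, and the firms interact only through the sum of these numbers. With convex costs, the equilibrium problem reduces to a one-dimensional search (see, e.g., [11]). High accuracy is then cheap, since the work is polylogarithmic in the inverse tolerance.

Economies of scale lead to nonconvex costs. Under an affine price an equilibrium still exists [8, 13], and global methods for concave costs were developed in [9, 10]. Quoc and Muu [14] proposed a splitting proximal point method for the weaker goal of finding a stationary point. With a constant parameter, it evaluates the marginal costs once per iteration and reaches an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ iterations. This is exponentially worse than the convex case, although the model still consists of univariate functions coupled by one sum. We ask whether a polynomial rate is necessary and, if so, how many nonconvex firms are needed to force it.

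The known lower bounds do not settle this. Stationary points of general smooth functions are hard to find already in dimension two [3, 7, 15], but the hard functions are not separable. Chewi, Bubeck and Salim [1] proved a polynomial lower bound for deterministic methods that use only derivatives of a univariate function. Their domain is unbounded, and on a bounded interval bisection suffices. Recently, Hajiaghayi and Mahdavi [4] found sharp complexity thresholds for Cournot competition with convex costs. Their hard instances have many markets and nonlinear prices.

This paper locates the threshold for one market with an affine price. Two nonconvex costs can be handled with $O(\log^2(n/\varepsilon))$ evaluations. Three force $\Omega(\varepsilon^{-1/6})$ evaluations on every deterministic method that uses marginal costs, proximal points or best replies. The curvature threshold is also exact. If $-\beta$ is the slope of the price, firms with $h_i''\ge-\beta$ may be treated as convex ones, whereas the lower bound holds with $h_i''$ arbitrarily close to $-\beta$. We know of no earlier superlogarithmic lower bound for stationary points of this model.

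The upper bound is an elementary extension of the classical device of parametrizing the firms' choices by the market aggregate [11, 13]. The lower bound is the main result. It uses a resisting oracle [12], which keeps the solution away from the queries, as in [6], and alters the functions between old queries, as in [1]. The new difficulty is that altering one cost function near one point changes the model along a whole hyperplane, which normally creates new stationary points. We prevent this with a construction based on sumsets.

Section 2 describes the model and the information available to a method. Section 3 treats two nonconvex firms. Section 4 introduces the family of hard models, and Section 5 proves the lower bound. The last section gives two examples and states what is left open.

## 2 Formulation of the model and the oracle

There are $n\ge2$ firms with a common bounded strategy interval, and the price is $p(\sigma)=\alpha-\beta\sigma$, where $\sigma:=\sum_i x_i$ and $\beta>0$. We choose the units so that $\beta=1$ and the joint strategy set is $C=[0,1]^n$. Firm $i$ has cost $h_i$ and profit
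$$f_i(x):=x_i\,p(\sigma)-h_i(x_i).$$
Put
$$g_i(\xi):=h_i'(\xi)+\xi .$$
We assume that a constant $L\ge1$ is known such that $0\le\alpha\le L$, $|g_i|\le L$, and each $g_i$ is $L$-Lipschitz on $[0,1]$. The projection of $\mathbb R$ onto $[0,1]$ is denoted by $\Pi$.

The potential $\gamma(x):=\frac12\|x\|^2+\frac12\sigma^2-\alpha\sigma+\sum_ih_i(x_i)$ satisfies
$$\partial_i\gamma(x)=-\partial_if_i(x)=g_i(x_i)-p(\sigma).\tag{2.1}$$
In [14] the costs enter the potential with the opposite sign. We use the sign that follows from the profits.

**Definition 2.1** ([14]). A point $x\in C$ is *$\varepsilon$-stationary* if $\nabla\gamma(x)^Td\ge-\varepsilon$ for every feasible direction $d$ of $C$ at $x$ with $\|d\|=1$. It is *stationary* if this holds with $\varepsilon=0$.

We say that an output $\xi$ of firm $i$ *fits the price $\rho$ within $\delta$* if
$$g_i(\xi)\le\rho+\delta\ \text{ unless }\xi=0,\qquad g_i(\xi)\ge\rho-\delta\ \text{ unless }\xi=1 .$$

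**Lemma 2.1.** *If $x$ is $\varepsilon$-stationary, then every $x_i$ fits $p(\sigma)$ within $\varepsilon$. If every $x_i$ fits $p(\sigma)$ within $\delta$, then $x$ is $\sqrt n\,\delta$-stationary.*

*Proof.* For the first claim, apply (2.1) to the feasible coordinate directions. For the second, every feasible direction $d$ satisfies $\partial_i\gamma(x)\,d_i\ge-\delta|d_i|$ for each $i$. Sum over $i$. ∎

**Definition 2.2.** In one *call*, a method puts one question to each firm. The question to firm $i$ asks for one of the following:

- the marginal cost $h_i'(\xi)$ at a chosen $\xi\in[0,1]$;
- a minimizer of $h_i(\xi)+\frac1{2\lambda}(\xi-z)^2$ over $[0,1]$, for chosen $z\in\mathbb R$ and $\lambda\in(0,\frac12]$.

The questions may depend on all earlier answers, and computation between calls is free.

The best reply to a total rival output $S$ is the proximal point with $\lambda=\frac12$ and $z=(\alpha-S)/2$. Thus Definition 2.2 covers best reply dynamics as well as the method of [14] with a constant parameter.

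*Remark 2.1.* For any model, $O(L\sqrt n/\varepsilon)$ calls suffice when $\varepsilon\le1$. Tabulate all the $g_i$ on a grid of mesh at most $\varepsilon/(L\sqrt n)$ and interpolate linearly. A minimizer of the potential of the interpolated model is $\varepsilon$-stationary for the true one, by Lemma 2.1. The issue is therefore whether the complexity is polynomial or polylogarithmic in $1/\varepsilon$.

**Definition 2.3.** Firm $i$ is *regular* if $g_i$ is nondecreasing.

In the original units, this means $h_i''\ge-\beta$ almost everywhere. Every firm with a convex cost is regular.

## 3 A bisection algorithm for two nonconvex firms

Suppose that firms $3,\dots,n$ are regular, and let $0<\varepsilon\le1$. Put
$$\delta:=\frac{\varepsilon}{2\sqrt n},\qquad \eta:=\frac{\delta}{2L},\qquad \tau:=\frac{\eta}{6nL}.$$
For $i\ge3$, let $X_i(\rho):=0$ if $\rho\le g_i(0)$, and $X_i(\rho):=1$ if $\rho\ge g_i(1)+\delta$. Otherwise, let $X_i(\rho)$ be the unique solution of $g_i(\xi)+\delta\xi=\rho$. The function $X_i$ is $(1/\delta)$-Lipschitz.

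In the algorithm, firm 1 determines a trial price, the regular firms respond to it, and firm 2 is offered the remaining demand.

---

**Algorithm 1** (Nested bisection)

**Initialization:** Set $z^\pm:=\pm(n+2L+2)$.

**Iteration:** Set $z:=(z^-+z^+)/2$ and do the following.

- *Step 1*: Set $x_1:=\Pi(z)$ and $\rho:=g_1(x_1)+z-x_1$.
- *Step 2*: For all $i\ge3$ in parallel, set $x_i:=X_i(\rho)$ if this value is $0$ or $1$. Otherwise find by bisection an $x_i\in[0,1]$ with $|x_i-X_i(\rho)|\le\tau$.
- *Step 3*: Set $y:=\alpha-\rho-\sum_{i\ne2}x_i$, $\ x_2:=\Pi\big(y+\rho-g_2(\Pi(y))\big)$ and $\Phi(z):=y-x_2$.
- *Step 4*: If $|\Phi(z)|\le\eta$, return $x$. Otherwise set $z^-:=z$ if $\Phi(z)>0$, set $z^+:=z$ if $\Phi(z)<0$, and repeat.

---

**Theorem 3.1.** *If firms $3,\dots,n$ are regular, Algorithm 1 returns an $\varepsilon$-stationary point after $O(\log^2(nL/\varepsilon))$ calls, all for marginal costs. For $n=2$ it makes $O(\log(2L/\varepsilon))$ calls.*

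*Proof.* Observe that $\Phi(z)=p(\sigma)-\rho$. Suppose that the algorithm stops. The output $x_1$ fits $\rho$ exactly, and for $i\ge3$ the output $x_i$ fits $\rho$ within $\delta+L\tau$. Hence these outputs fit $p(\sigma)$ within $\delta+L\tau+\eta\le2\delta$.

If $x_2>0$, then $y+\rho-g_2(\Pi(y))\ge x_2$, that is, $g_2(\Pi(y))\le p(\sigma)$. Likewise $g_2(\Pi(y))\ge p(\sigma)$ if $x_2<1$. Since $|x_2-\Pi(y)|\le\eta$, the output $x_2$ fits $p(\sigma)$ within $L\eta\le2\delta$. By Lemma 2.1, $x$ is $\varepsilon$-stationary.

It remains to count the iterations. The identity $\Phi=\alpha-\sigma-\rho$ gives $\Phi(z^-)>\eta$ and $\Phi(z^+)<-\eta$ for the initial endpoints, and Step 4 preserves these inequalities. Let $\Delta:=z^+-z^-$. The values of $\rho$ at $z^-$ and $z^+$ differ by at most $L\Delta$. The values of $y$ therefore differ by at most
$$(L+1)\Delta+n(L\Delta/\delta+2\tau)\le 2nL\Delta/\delta+2n\tau .$$
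Consequently,
$$2\eta<\Phi(z^-)-\Phi(z^+)\le(L+2)\big(2nL\Delta/\delta+2n\tau\big)+L\Delta\le 7nL^2\Delta/\delta+\eta .$$
Thus $\Delta>\eta\delta/(7nL^2)$ as long as the algorithm runs, so there are $O(\log(nL/\varepsilon))$ iterations. Each needs $O(\log(1/\tau))$ calls, and only two calls when $n=2$. ∎

## 4 Table models and their properties

Fix $n\ge3$, $\theta\in(0,\frac12]$ and an integer $T\ge0$, which will be the number of calls. Define
$$q:=4(T+1),\quad \ell:=70q^3,\quad H:=120q,\quad \Lambda:=2H\ell,\quad N:=H\Lambda,\quad \kappa:=\frac{\theta}{2HN}.$$
A *table* is a function $\{0,\dots,N\}\to[-4,H+3]$, extended to $[0,N]$ by linear interpolation. Three tables $a,b,c$ define a *table model* by $\alpha:=3$, $h_i(0):=0$ and
$$g_1(\xi):=2+\kappa\,a(N\xi),\qquad g_2(\xi):=2+\kappa\,b(N\xi),\qquad g_3(\xi):=2+\kappa\,c(N-N\xi).$$
For $i>3$ we put $h_i(\xi):=4\xi$. The assumptions of Section 2 hold with $L=5$.

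**Lemma 4.1.** *Every table model has the following properties.*

a) *For $i\le3$, the cost $h_i$ is increasing and $|h_i''+1|\le\theta$ almost everywhere. In particular, $h_i$ is strictly concave.*

b) *Each $f_i$ is $\frac12$-strongly concave in $x_i$, so the stationary points are exactly the global equilibria.*

c) *The answers to a call are determined by at most four entries of each table, and the indices of these entries depend only on the questions.*

*Proof.* For $i\le3$ we have $|g_i'|\le\kappa N(H+7)\le\theta$ almost everywhere, and $|g_i-2|\le\kappa(H+3)<1/N$. This gives a). Statement b) follows because the second derivative of $f_i$ in $x_i$ is $-2-h_i''\le-\frac12$.

A marginal cost depends on at most two entries. For $i\le 3$, the proximal objective is strongly convex because $1/\lambda\ge2$. Its minimizer is the unique solution of
$$\xi=\Pi\Big(\frac{z-\lambda g_i(\xi)}{1-\lambda}\Big).$$
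Since $\lambda/(1-\lambda)\le1$, this solution lies within $1/N$ of $\Pi\big((z-2\lambda)/(1-\lambda)\big)$. It is therefore determined by the restriction of $g_i$ to a known interval of length at most $2/N$, and hence by four entries. ∎

**Definition 4.1.** A *match* is a triple $(u,v,w)\in[0,N]^3$ such that
$$0\le w-u-v\le1,\qquad w-u\le\Lambda,$$
and any two of the numbers $a(u),b(v),c(w)$ differ by at most $1$.

The next lemma turns approximate stationary points into matches. Its hypotheses exclude solutions at the ends of the strategy intervals of the first three firms.

**Lemma 4.2.** *Suppose that*
$$a(0)\le0,\quad b(0)\le0,\quad 2\le c\le H,\quad a\ge H+2\text{ on }[N-\Lambda,N],\quad b\ge H+2\text{ on }[\Lambda-1,N].\tag{4.1}$$
*If $x$ is $\frac\kappa2$-stationary, then $(u,v,w):=(Nx_1,\,Nx_2,\,N-Nx_3)$ is a match.*

*Proof.* By Lemma 2.1, $x_i=0$ for $i>3$, because $g_i\ge4$ and $p(\sigma)\le3$. Hence $p(\sigma)=2+\kappa\pi$, where $\pi:=\frac{2H}{\theta}(w-u-v)$. The same lemma gives
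$$\begin{aligned}
&a(u)\le\pi+\tfrac12\ \text{ unless }u=0, &&a(u)\ge\pi-\tfrac12\ \text{ unless }u=N,\\
&b(v)\le\pi+\tfrac12\ \text{ unless }v=0, &&b(v)\ge\pi-\tfrac12\ \text{ unless }v=N,\\
&c(w)\le\pi+\tfrac12\ \text{ unless }w=N, &&c(w)\ge\pi-\tfrac12\ \text{ unless }w=0 .
\end{aligned}$$
If $w=0$ then $\pi\le0$, so $c(w)\ge\pi-\frac12$ holds in every case. Therefore $\pi\le H+\frac12$ and $w-u-v\le1$.

By (4.1) it follows that $u<N-\Lambda$ and $v<\Lambda-1$. Thus $w-u\le\Lambda$ and $w<N$. The latter gives $\pi\ge c(w)-\frac12\ge\frac32$, so $w-u-v\ge0$. Moreover $a(u),b(v)\ge1$, which excludes $u=0$ and $v=0$. All three values are therefore within $\frac12$ of $\pi$. ∎

We next define the sets that will shield the entries already revealed. A *run* of a finite set of integers is a maximal subset of consecutive integers. For finite $A,S\subset\mathbb Z$, let $\langle A;S\rangle$ be the union of those runs of $A\cup S$ that meet $A$. This set contains $A$, has at most $|A|$ runs, and grows with $A$ and $S$. Moreover,
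$$k\in\langle A;S\rangle,\quad k'\in S,\quad |k-k'|\le1\quad\Longrightarrow\quad k'\in\langle A;S\rangle.\tag{4.2}$$

Let $K=(K_a,K_b,K_c)$ consist of a set of indices for each table, and let $I:=\{-3,\dots,3\}$. With sums and differences of sets taken elementwise, define
$$W(K):=\langle K_c;\,K_a+K_b+I\rangle,\qquad U(K):=\langle K_a;\,W(K)-K_b+I\rangle,$$
$$V(K):=W(K)-U(K)+I .$$
All three sets grow with $K$.

**Definition 4.2.** The *height* of an index $k$ is $k/\Lambda$ in the tables $a$ and $c$, and $k/\ell$ in the table $b$. A *cut* is a positive multiple of $20$. A cut $t$ is *free for $K$* if both of the following hold:

- no index in $K$ has height in $(t-10,t+10)$;
- the interval $[t\ell,(t+1)\ell)$ contains an integer outside $V(K)$.

A cut that is not free for $K$ is not free for any larger triple.

**Lemma 4.3.** *If $|K_a|,|K_b|,|K_c|\le q$, then $|W(K)|\le8q^2$ and $|U(K)|\le57q^3$, and at most $4q$ cuts are not free for $K$.*

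*Proof.* We have $|W|\le q+7q^2\le8q^2$ and $|U|\le q+7q|W|\le57q^3$. If $W'$ and $U'$ are runs of $W$ and $U$, then $|W'-U'+I|=|W'|+|U'|+5$. Each of $W$ and $U$ has at most $q$ runs, so
$$|V|\le q|W|+q|U|+5q^2\le70q^4=q\ell .$$
Hence at most $q$ cuts violate the second condition of Definition 4.2. Each of the at most $3q$ indices makes at most one cut violate the first. ∎

## 5 A resisting procedure and the lower bound

The procedure starts from the *default tables*
$$a^0(u):=\frac u\Lambda+3,\qquad b^0(v):=\min\Big\{\frac v\ell,\,H+2\Big\},\qquad c^0(w):=\frac w\Lambda .$$
These have no match, because
$$a^0(u)-c^0(w)\ge2\quad\text{whenever }w-u\le\Lambda.\tag{5.1}$$

In each round, one band of the tables is rewritten so that $c$ lies above $a$, except near the entries already revealed. Around those entries $a$ and $c$ have to cross. The sets $U$ and $W$ ensure that, when firm 2 is near a revealed entry, the crossings occur above the values that $b$ takes there. The table $b$ passes through those higher values at a single new step. That step is placed outside $V$, where the three quantities cannot add up.

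There are $T+1$ rounds, and in each one at most four indices of each table are requested. Let $K^j$ be the triple of indices requested in rounds $1,\dots,j$, with $K^0$ empty. Each of its three sets has at most $q$ elements.

---

**Algorithm 2** (The resisting procedure)

**Initialization:** Set $t_0:=0$ and $m_0:=0$.

**Round $j$:** Receive the requests and do the following.

- *Step 1*: Let $t_j$ be the smallest cut above $t_{j-1}$ that is free for $K^j$. Choose an integer $m_j\in[t_j\ell,(t_j+1)\ell)$ outside $V(K^j)$.
- *Step 2*: Write $s:=t_{j-1}$ and $t:=t_j$. *Band $j$* consists of the indices $s\Lambda\le k<t\Lambda$ of $a$ and $c$, and the indices $m_{j-1}\le k<m_j$ of $b$. Let $P=(P_a,P_b,P_c)$ be the part of $K^{j-1}$ in this band. Fill the band by
$$a(k):=\begin{cases}a^0(k),&k\in P_a,\\ t-4,&k\in U(P)\setminus P_a,\\ s-4,&\text{otherwise,}\end{cases}$$
$$b(k):=\begin{cases}b^0(k),&k\in P_b,\\ s,&\text{otherwise,}\end{cases}\qquad\quad c(k):=\begin{cases}c^0(k),&k\in W(P),\\ t-2,&\text{otherwise.}\end{cases}$$
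- *Step 3*: Answer each request in bands $1,\dots,j$ by its assigned value, and every other request by its default value.

**Termination:** After round $T+1$, give all remaining entries their default values, and set $t^*:=t_{T+1}$.

---

**Lemma 5.1.** *Algorithm 2 produces three tables that satisfy (4.1) and agree with all its answers. In the notation of round $j$, the indices in $U(P)$ and $W(P)$ have heights in $[s+9,t-9]$, and the entries of band $j$ satisfy*
$$s-4\le a\le t-4,\qquad s\le b\le t-10,\qquad s+9\le c\le t-2,\qquad a\ge a^0\text{ on }U(P).\tag{5.2}$$

*Proof.* A cut not exceeding $t^*$ is either one of the $t_j$ or is not free for $K^{T+1}$. By Lemma 4.3,
$$t^*\le20(T+1+4q)\le100q\le H-20 .$$
Hence all bands lie inside the tables. They also avoid the indices $[N-\Lambda,N]$ of $a$ and $[\Lambda-1,N]$ of $b$.

For $j=1$ the triple $P$ is empty. For $j>1$ both $s$ and $t$ are free for $K^{j-1}$, so the indices of $P$ have heights in $[s+10,t-10]$. Every run of $U(P)$ meets $P_a$, every run of $W(P)$ meets $P_c$, and each has at most $57q^3<\Lambda$ elements. This proves the claim about heights. In particular $a^0\le t-6$ on $U(P)$, and (5.2) follows.

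Thus all entries lie in $[-4,H+3]$. We also have $a(0)=-4$, $b(0)=0$ and $9\le c\le H$. The last two conditions of (4.1) hold for the default values.

Finally, suppose that an index received a default answer and later falls into band $j$. It then belongs to $P$, and Step 2 keeps its default value, since $P_c\subseteq W(P)$. ∎

The following lemma shows that rewriting a band leaves no match behind.

**Lemma 5.2.** *Every match of the final tables satisfies $t^*\Lambda-1<w<(t^*+1)\Lambda$.*

*Proof.* If $w\ge(t^*+1)\Lambda$, then $u\ge t^*\Lambda$. Hence $a(u)=a^0(u)$ and $c(w)=c^0(w)$, which contradicts (5.1).

Suppose now that $w\le t^*\Lambda-1$. Choose the round $j$ for which $s\Lambda\le w<t\Lambda$, and write $U:=U(P)$ and $W:=W(P)$. Call the floor and the ceiling of a real number its *neighbours*. The value of a table at a point is a convex combination of its entries at the neighbours. Since $0\le w-u-v\le1$, any neighbours $u',v',w'$ of $u,v,w$ satisfy
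$$w'-u'-v'\in I.\tag{5.3}$$
We reach a contradiction in three steps.

*(i) The point $w$ has a neighbour in $W$, and $u$ has a neighbour in $U$.*

We have $u\le w<t\Lambda$. The index $t\Lambda$ can be a neighbour of $u$ or $w$ only if $j\le T$. In that case it is the first index of band $j+1$, so $a(t\Lambda)=t-4$ and $c(t\Lambda)>t-2$. Every other neighbour of $u$ lies in bands $1,\dots,j$, and every other neighbour of $w$ lies in band $j$.

By (5.2), $a(u)\le t-4$, and hence $c(w)\le t-3$. The entries of $c$ in band $j$ outside $W$ equal $t-2$, so $w$ has a neighbour in $W$.

It follows that $w/\Lambda\in[s+8,t-8]$ and $u/\Lambda\in[s+7,t-8]$. Thus all neighbours of $u$ and $w$ lie in band $j$. By (5.2), $c(w)\ge s+9$, and hence $a(u)\ge s+8$. The entries of $a$ in band $j$ outside $U$ equal $s-4$, so $u$ has a neighbour in $U$.

*(ii) The point $v$ has a neighbour in $P_b$, and $b(v)\le t-10$.*

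By (i) and (5.3), both neighbours of $v$ belong to $W-U+I=V(P)\subseteq V(K^j)$. Therefore neither equals $m_j$, and they lie on the same side of $m_j$. The bounds in (i) give
$$s+8\le c(w)-1\le b(v)\le a(u)+1\le t-3 .$$
Every entry of $b$ with index at least $m_j$ is at least $t$, whether it belongs to a later band or has its default value. Hence both neighbours are below $m_j$. By (5.2), the entries below $m_j$ are at most $t-10$, and those outside $P_b$ are at most $s$. This proves (ii).

*(iii) We have $a(u)\ge a^0(u)$ and $c(w)=c^0(w)$.*

By (i), (ii) and (5.3), both neighbours of $u$ lie in $W-P_b+I$. One of them is in $U$, so both are, by (4.2). Since $a^0$ is affine, (5.2) gives $a(u)\ge a^0(u)$.

Furthermore $a(u)\le b(v)+1\le t-9$, whereas $a=t-4$ on $U\setminus P_a$. Hence $u$ has a neighbour in $P_a$. By (ii) and (5.3), both neighbours of $w$ then lie in $P_a+P_b+I$. One of them is in $W$, so both are, by (4.2). Since $c^0$ is affine, $c(w)=c^0(w)$.

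By (iii) and (5.1), $a(u)-c(w)\ge2$, so $(u,v,w)$ is not a match. ∎

We can now state the main result.

**Theorem 5.1.** *Let $n\ge3$, $0<\theta\le\frac12$ and $\varepsilon>0$. Suppose that a deterministic method makes at most $T$ calls, where*
$$T+1\le\frac1{128}\Big(\frac\theta\varepsilon\Big)^{1/6}.$$
*Then there is a model with $\alpha=3$ and $L=5$ on which the method does not return an $\varepsilon$-stationary point. In this model:*

- *$h_1,h_2,h_3$ are increasing and concave, with $|h_i''+1|\le\theta$ almost everywhere;*
- *all other costs are linear;*
- *every profit is strongly concave in the firm's own output.*

*Proof.* We may assume that the method makes exactly $T$ calls. Run it against Algorithm 2. For call $j$, request in round $j$ the entries specified by Lemma 4.1 c), and answer the call from them. When the method returns $x\in C$, put $w:=N-Nx_3$ and request the index $\lfloor w\rfloor$ of $c$ in round $T+1$.

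By Lemma 5.1, the resulting table model is consistent with every answer. The method is deterministic, so it returns the same $x$ on this model. By Lemma 4.1, the model has the stated properties. Moreover,
$$\frac\kappa2=\frac{\theta}{8\cdot120^3\cdot70\,q^6}\ge\frac{\theta}{(32q)^6}=\frac{\theta}{(128(T+1))^6}\ge\varepsilon .$$

Suppose that $x$ is $\varepsilon$-stationary. By Lemmas 4.2 and 5.2, the index $\lfloor w\rfloor$ of $c$ has height in $[t^*-1,t^*+1]$. This is impossible, because that index belongs to $K^{T+1}$ and the cut $t^*$ is free for $K^{T+1}$. ∎

The bound carries over to the usual notions of approximate equilibrium. Let $r(x)$ denote the vector of best replies to $x$.

**Proposition 5.2.** *Consider the three-firm models with the properties listed in Theorem 5.1 for $\theta=\frac12$. In the worst case, a deterministic method needs*

a) *$\Omega(\varepsilon^{-1/6})$ calls to find $x$ with $\|x-r(x)\|_\infty\le\varepsilon$;*

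b) *$\Omega(\varepsilon^{-1/12})$ calls to find $x$ at which no firm can gain more than $\varepsilon$ by deviating.*

*Proof.* One additional call yields $r:=r(x)$. The output $r_i$ fits the price $p\big(r_i+\sum_{k\ne i}x_k\big)$ exactly. In case a), it therefore fits $p(\sum_kr_k)$ within $2\varepsilon$. By Lemma 2.1, $r$ is $2\sqrt3\,\varepsilon$-stationary, and Theorem 5.1 applies.

In case b), $\frac12$-strong concavity gives $\frac14|x_i-r_i|^2\le\varepsilon$. Apply a) with tolerance $2\sqrt\varepsilon$. ∎

*Remark 5.1.* Both hypotheses of Theorem 3.1 are sharp. Two exceptional firms cannot be replaced by three. The condition $h_i''\ge-\beta$ on the other firms cannot be relaxed to $h_i''\ge-(1+\theta)\beta$ for any $\theta>0$.

*Remark 5.2.* When best replies are increasing, task a) is a Tarski fixed point problem, and $O(\log^3(1/\varepsilon))$ best reply queries suffice for three players (see [2]). In our models each best reply is a decreasing function of the rivals' total, which is the setting of Kukushkin's fixed point theorem [8]. For deterministic methods, the two existence theorems thus have exponentially different query complexity already with three players.

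## 6 Examples and open questions

The two cost families tested in [14] lie on opposite sides of Definition 2.3. We use the original units of that paper, in which $\beta=0.1$.

*Example 1.* Let $h_i(\xi)=c_i^0+c_i\ln(1+r_i\xi)$ with $c_i=1.5$ and $r_i\in(1,2)$. Then $h_i''(0)=-c_ir_i^2<-\beta$, so no firm is regular and Theorem 3.1 does not apply for $n\ge3$. Theorem 5.1 is a worst-case statement and does not imply that this explicit family is hard.

*Example 2.* Let $h_i(\xi)=c_i^0-c_ie^{-r_i\xi}$ with $c_i=2$ and $r_i\in(0.1,0.2)$. All costs are concave, but $h_i''\ge-0.08>-\beta$, so every firm is regular. Algorithm 1 needs $O(\log^2(n/\varepsilon))$ calls.

Two questions are not settled here. First, for fixed $n\ge3$ the deterministic complexity is $\varepsilon^{-\Theta(1)}$, but Theorem 5.1 and Remark 2.1 only place the exponent between $1/6$ and $1$. Second, the resisting procedure requires a deterministic opponent and does not preserve the integrals of the marginal costs. The lower bound therefore covers neither randomized methods nor methods that use the values of the $h_i$, such as the line search variant in [14]. Randomization and function values are known to help in other low-dimensional problems [1, 5], and we do not know whether they restore a polylogarithmic bound for three nonconvex firms.

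## References

[1] S. Chewi, S. Bubeck and A. Salim, On the complexity of finding stationary points of smooth functions in one dimension, arXiv:2209.07513, 2022.

[2] K. Etessami, C. Papadimitriou, A. Rubinstein and M. Yannakakis, Tarski's theorem, supermodular games, and the complexity of equilibria, *ITCS* 2020; arXiv:1909.03210.

[3] J. Fearnley, P. Goldberg, A. Hollender and R. Savani, The complexity of gradient descent: CLS = PPAD ∩ PLS, *J. ACM* 70 (2023).

[4] M. Hajiaghayi and M. Mahdavi, Sharp complexity thresholds for network Cournot competition, arXiv:2611.24931, 2026.

[5] O. Hinder, Cutting plane methods can be extended into nonconvex optimization, *COLT* 2018.

[6] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity* 5 (1989).

[7] A. Hollender and M. Zampetakis, The computational complexity of finding stationary points in non-convex optimization, *COLT* 2023.

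[8] N. S. Kukushkin, A fixed-point theorem for decreasing mappings, *Economics Letters* 46 (1994).

[9] L. D. Muu, V. H. Nguyen and N. V. Quy, On Nash-Cournot oligopolistic market equilibrium models with concave cost functions, *J. Global Optim.* 41 (2008).

[10] L. D. Muu and N. V. Quy, Algorithms for finding global and local equilibrium points of Nash-Cournot equilibrium models involving concave cost, arXiv:1805.02171, 2018.

[11] F. H. Murphy, H. D. Sherali and A. L. Soyster, A mathematical programming approach for determining oligopolistic market equilibrium, *Math. Program.* 24 (1982).

[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] W. Novshek, On the existence of Cournot equilibrium, *Rev. Econ. Stud.* 52 (1985).

[14] T. D. Quoc and L. D. Muu, A splitting proximal point method for Nash-Cournot equilibrium models involving nonconvex cost functions, arXiv:1105.2632, 2011.

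[15] S. A. Vavasis, Black-box complexity of local minimization, *SIAM J. Optim.* 3 (1993).
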